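\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eqdef}{\stackrel{\mbox{\upshape\tiny def.}}{=}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\eeach}{\mathfrak e^{\mathrm{each}}_N}
\newcommand{\eall}{\mathfrak e^{\mathrm{all}}_N}

\title{Linear Formulas for Maximally Regular Lipschitz Regression:\\ Sharp Rates on Cubes and No Rate on Ahlfors Regular Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

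\begin{document}
\maketitle

\begin{abstract}
Hong, Ghoukasian and Kratsios gave a closed-form estimator of a $1$-Lipschitz function which is itself $1$-Lipschitz and has uniform error $\widetilde{\mathcal O}(N^{-1/(d+2)})$ on every compact $d$-Ahlfors regular space. Their formula takes a minimum and a maximum, whereas classical closed forms, such as kernel ridge regression, are linear in the labels. We determine how much of their guarantee a linear formula can keep.

Our main result is the exact minimax rate of linear smoothers with $1$-Lipschitz output on $([0,1]^d,\|\cdot\|_p)$. For a guarantee on each target separately, it is $(\log N/N)^{1/(d+4)}$. For a guarantee on all targets at once, as enjoyed by the nonlinear formula, one must add $N^{-1/(2d-1)}$ if $p\in\{1,\infty\}$ and $N^{-2/(3d-1)}$ if $p=2$. We obtain matching bounds for every $p$ and every permitted Lipschitz constant in $[1,2]$. Two secondary results extend the obstruction. 1)~\emph{Tuning:} choosing among polynomially many linear smoothers cannot improve the exponent $1/(d+4)$. 2)~\emph{Metric spaces:} on Ahlfors regular subsets of $\ell^\infty_m$, $m\ge3$, linear smoothers obey no rate at all unless they inflate the Lipschitz constant. The inflation that is necessary and sufficient has order $\sqrt m$.
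\end{abstract}

\section{Introduction}

In Lipschitz regression, one observes an unknown $1$-Lipschitz function $f$ on a metric space $(\X,\rho)$ through the labels
\begin{equation}\label{eq:model}
Y_n=f(X_n)+\sigma\xi_n\qquad\text{for }n=1,\dots,N,
\end{equation}
where the $X_n$ are i.i.d.\ inputs and the $\xi_n$ are independent noise variables. Besides being uniformly close to $f$, a reconstruction may be asked to be \emph{maximally regular}, that is, to be $1$-Lipschitz itself.

Hong, Ghoukasian and Kratsios~\cite{HGK} meet both demands with a two-stage formula. They compute local averages $V_k$ of the labels around reference inputs $X_k$, and return
\begin{equation}\label{eq:HGK}
\tfrac12\Big(\min_k\big\{V_k+\rho(x,X_k)\big\}+\max_k\big\{V_k-\rho(x,X_k)\big\}\Big).
\end{equation}
This function is always $1$-Lipschitz. On a compact $d$-Ahlfors regular space, its uniform error is $\mathcal O(N^{-1/(d+2)}\sqrt{\log N})$ with high probability. The good event in their proof depends only on the inputs and the noise, so the bound holds for all targets simultaneously.

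The benchmark for tractability in~\cite{HGK} is kernel ridge regression (KRR), which is \emph{linear} in the labels. So is the first stage of~\eqref{eq:HGK}. On the cube, moreover, linear estimators already attain the minimax sup-norm rate~\cite{Stone}. It is therefore natural to ask whether the result of~\cite{HGK} can be improved to a linear formula with the same two guarantees. We show that it cannot, and we compute the loss.

\subsection{Main Contributions}

Theorem~\ref{thm:main} gives, up to constant factors, the smallest uniform error of a linear smoother on $([0,1]^d,\|\cdot\|_p)$ whose output is $(1+\lambda)$-Lipschitz with high probability. It covers all $p\in[1,\infty]$ and is uniform in $\lambda\in[0,1]$. The weights of the smoother may be signed, non-local, and arbitrary functions of the inputs. For $\lambda=0$ and a guarantee on all targets at once, the rates are as follows.
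\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Norm & Low dimension & High dimension\\ \hline
$p\in\{1,\infty\}$ & $(\log N/N)^{1/(d+4)}$ for $d\le5$ & $N^{-1/(2d-1)}$ for $d\ge6$\\
$1<p<2$ & $(\log N/N)^{1/(d+4)}$ for $d\le4p+1$ & $N^{-p/(pd+d-1)}$ for $d>4p+1$\\
$2\le p<\infty$ & $(\log N/N)^{1/(d+4)}$ for $d\le9$ & $N^{-2/(3d-1)}$ for $d\ge10$\\ \hline
\end{tabular}
\end{center}
Here $d\ge2$. Every entry is polynomially slower than the rate of~\eqref{eq:HGK}. The two columns come from different obstructions.

\paragraph{The noise obstruction}
A $1$-Lipschitz function within $\varepsilon$ of $x\mapsto x_1$ has only $\mathcal O(\varepsilon)$ unused slope on average. A linear smoother adds the same noise to every target, and the slope of this noise must fit into that margin. This costs an extra factor $\varepsilon^{-2}$ in the sample size.

\paragraph{The geometric obstruction}
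An $\varepsilon$-accurate linear smoother that never increases Lipschitz constants forces the sample to contain an almost straight path across the cube, at least half of which consists of steps of length $\mathcal O(\varepsilon)$. Whether a random sample contains such a path depends on the curvature of the norm. This obstruction is present even without noise.

\subsection{Secondary Contributions: Tuning and General Metric Spaces}

\paragraph{Data-dependent tuning}
In practice, one selects a bandwidth or ridge parameter from the labels, and one may rescale the output to restore its Lipschitz constant. Theorem~\ref{thm:tuning} shows that any maximally regular selection among $J$ linear smoothers has error at least of order $(N\log^4J)^{-1/(d+4)}$.

\paragraph{No rate on Ahlfors regular spaces}
Theorem~\ref{thm:norate} constructs $2$-Ahlfors regular subsets of $\ell^\infty_3$ on which the error of maximally regular linear smoothers exceeds any prescribed null sequence. In $\ell^\infty_m$, this persists for Lipschitz constants below $\sqrt{m/8}$, and the order $\sqrt m$ is optimal.

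\subsection{Related Research}

\paragraph{Linear versus nonlinear estimators}
Linear estimators are known to be suboptimal over classes of spatially inhomogeneous smoothness~\cite{DJ,SWT} and over non-convex classes~\cite{HS}. Neither mechanism applies to the Lipschitz ball in the sup norm, where, in one dimension, kernel estimators even attain the exact minimax constant~\cite{Korostelev,Donoho94}. The demand that an estimator be as smooth as its target, with high probability, goes back at least to Donoho~\cite{Donoho95}, who met it by nonlinear wavelet thresholding. See~\cite{LMV} for recent work on proper agnostic learning of Lipschitz functions. We know of no earlier result that determines the rate of linear estimators under this demand.

\paragraph{Constrained approximation and almost extension}
That exact preservation of a smoothness constant can be costly is familiar from Konovalov's relative widths~\cite{Konovalov}. DeVore, Petrova, Siegel and Wojtaszczyk~\cite{DPSW} show that, for classical smoothness classes, a constant inflation typically removes the cost. Those widths restrict the approximating space, whereas we restrict the map from samples to approximants.

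The closest precedent for our upper bound is Bourgain's almost extension theorem~\cite{Bourgain}; see also~\cite{Begun}. There, smoothing at scale $h$ from a net of mesh $t$ inflates Lipschitz constants by $1+\mathcal O(t/h)$. With $n$ points per $h$-ball, this is $1+\mathcal O(n^{-1/d})$. For random points, the geometric term in our bound is $n^{-1/(d-1)}$ in the $\ell^1$ norm and $n^{-2/(d-1)}$ in the Euclidean norm, and our lower bound matches it. Linear almost extension is related to approximation properties of Lipschitz-free spaces in~\cite{Godefroy}.

\paragraph{Borrowed techniques}
The path count in Proposition~\ref{prop:geom} is a standard first-moment argument of first-passage percolation; cf.~\cite{HN}. Lemma~\ref{lem:stack} is a finite form of Lindenstrauss's linearization of Lipschitz retractions~\cite{Lindenstrauss}. The badly complemented subspaces we use go back to Sobczyk~\cite{Sobczyk}. The positive half of Theorem~\ref{thm:norate} is a short consequence of a theorem of Naor~\cite{Naor}.

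\subsection*{Organization of Paper}
Section~\ref{s:prelim} fixes the setting. Section~\ref{s:main} states and discusses the main result, and Section~\ref{s:second} states the secondary results. Section~\ref{s:conc} lists what is left open. Appendix~\ref{s:background} records the published results we use, and Appendix~\ref{s:proofs} contains all proofs.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\ell^\infty_m\eqdef(\R^m,\|\cdot\|_\infty)$. Let $(\X,\rho,\mathfrak m)$ be a compact metric space with a Borel probability measure. It is \emph{$d$-Ahlfors regular} if $\mathfrak m(B(x,r))\asymp r^d$ for all $x\in\X$ and $0<r\le\diam\X$. The target class is
\[
\F\eqdef\{f:\X\to\R\;:\;\Lip(f)\le1,\ \|f\|_\infty\le\diam\X\}.
\]
In~\eqref{eq:model}, the \emph{design} $\mathbf X=(X_n)_{n=1}^N$ has law $\mathfrak m^{\otimes N}$, the vector $\xi=(\xi_n)_{n=1}^N$ is standard Gaussian and independent of $\mathbf X$, and $\sigma>0$ is fixed.

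By \emph{the cube} we mean $[0,1]^d$ with Lebesgue measure and the norm $\|\cdot\|=\|\cdot\|_p$. In statements about the cube, the constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $d,p,\sigma$. We set
\[
\tau\eqdef\begin{cases}\min\{p,2\}&\text{if }p<\infty,\\ 1&\text{if }p=\infty,\end{cases}
\qquad\text{and}\qquad\alpha\eqdef\frac{d-1}{\tau}.
\]

\subsection{Linear Smoothers}

\begin{definition}[Linear smoothers]
A linear smoother is an estimator $\hat f=\sum_{n=1}^Nw_nY_n$ whose weights $w_n\in C(\X)$ are measurable functions of the design. We write $w=(w_n)_{n=1}^N$ and
\[
\hat f=Tf+Z,\qquad Tf\eqdef\sum_{n=1}^Nw_nf(X_n),\qquad Z\eqdef\sigma\sum_{n=1}^Nw_n\xi_n.
\]
\end{definition}

Continuity of the weights is no restriction here. Given the design, the label vectors with Lipschitz output form a linear subspace, which has probability zero unless all weights are Lipschitz.

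\begin{definition}[Regular linear minimax errors]
Let $\mathcal G_f\eqdef\{\|\hat f-f\|_\infty\le\varepsilon\text{ and }\Lip(\hat f)\le L\}$. For $L\ge1$ and $\delta\in(0,1)$, define
\begin{align*}
\eeach(L,\delta)&\eqdef\inf\big\{\varepsilon:\text{some linear smoother has }\PP(\mathcal G_f)\ge1-\delta\text{ for each }f\in\F\big\},\\
\eall(L,\delta)&\eqdef\inf\big\{\varepsilon:\text{some linear smoother has }\PP\big(\textstyle\bigcap_{f\in\F}\mathcal G_f\big)\ge1-\delta\big\}.
\end{align*}
\end{definition}
Clearly $\eeach\le\eall$. The Lipschitz bound is demanded only on the good event, which is less than~\eqref{eq:HGK} provides.

\section{Limits of Linear Reconstruction}\label{s:main}

For $\lambda\in[0,1]$, with the convention $1/0=\infty$, set
\[
r_N(\lambda)\eqdef\min\bigg\{\Big(\frac{\log N}{N}\Big)^{\frac1{d+4}},\Big(\frac{\log N}{N\lambda^2}\Big)^{\frac1{d+2}}\bigg\},
\qquad
s_N(\lambda)\eqdef\min\Big\{N^{-\frac1{d+\alpha}},(N\lambda^\alpha)^{-\frac1d}\Big\}.
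\]

\begin{theorem}[Sharp Rates for Regular Linear Smoothers]\label{thm:main}
Let $d\ge1$, $1\le p\le\infty$, $\sigma>0$ and $0<\delta\le1/20$. On the cube, for all sufficiently large $N$ and all $\lambda\in[0,1]$:
\begin{enumerate}
\item[(i)] $\eeach(1+\lambda,\delta)\asymp r_N(\lambda)$;
\item[(ii)] $\eall(1+\lambda,\delta)\asymp r_N(\lambda)+s_N(\lambda)$, if $d\ge2$.
\end{enumerate}
\end{theorem}

\subsection{Discussion and Implications}

\paragraph{An optimal linear formula}
Let $\varphi_h$ be the density of $\mathcal N(0,h^2I_d)$. Let $\pi:\R^d\to[0,1]^d$ be the folding map $\pi(z)_k\eqdef\operatorname{dist}(z_k,2\Z)$, which is $1$-Lipschitz in every $\ell^p$ norm. Both rates are attained by a slightly shrunken heat-kernel smoother,
\begin{equation}\label{eq:heat}
\hat f(x)\eqdef\frac1{1+h}\cdot\frac1N\sum_{n=1}^NP_h(x,X_n)Y_n,
\qquad P_h(x,y)\eqdef\sum_{z\in\pi^{-1}(y)}\varphi_h(z-x),
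\end{equation}
with $h$ a large multiple of the rate in question.

\paragraph{Approximate regularity}
Part (i) shows that linear smoothers attain the minimax rate $(\log N/N)^{1/(d+2)}$ if and only if $\lambda$ stays bounded away from zero. Thus even a Lipschitz constant of $1+o(1)$ has a cost.

\paragraph{Other designs and noiseless labels}
The lower bound in (i) uses no property of the design except its independence from the noise, so it also holds for inputs chosen in advance. Our proof that $\eall(1,\delta)\gtrsim N^{-1/(d+\alpha)}$ remains valid for $\sigma=0$, where the nonlinear formula has error $\mathcal O((\log N/N)^{1/d})$~\cite{HGK}. This second bound does use the randomness of the design: for $p=1$ and noiseless labels on a grid, multilinear interpolation preserves the Lipschitz constant.

\section{Beyond a Single Smoother and Beyond the Cube}\label{s:second}

\subsection{Data-Dependent Tuning}

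\begin{theorem}[Tuning Does Not Restore the Exponent]\label{thm:tuning}
On the cube, there is $c>0$ with the following property. Let $2\le J\le\exp(N^{1/d})$ and $\varepsilon\eqdef c\,(N\log^4J)^{-1/(d+4)}$. For any linear smoothers $\hat f_1,\dots,\hat f_J$, there is $f\in\F$ such that
\[
\PP\Big(\text{some }j\text{ has }\|\hat f_j-f\|_\infty\le\varepsilon\text{ and }\Lip(\hat f_j)\le1+\varepsilon\Big)\le\frac1J.
\]
\end{theorem}

The theorem applies to every selection rule, including one that knows $f$. It covers KRR whose kernel, ridge parameter and output scale are chosen from a grid. To match the rate of~\eqref{eq:HGK}, that grid would need $\exp(N^{1/(2d+4)-o(1)})$ points.

\subsection{Ahlfors Regular Spaces}

\begin{theorem}[A Threshold at $\sqrt m$]\label{thm:norate}
Let $m\ge3$ and $\sigma>0$.
\begin{enumerate}
\item[(i)] Let $1\le L<\max\{4/3,\sqrt{m/8}\}$, and let $a_N\to0$ be any positive sequence. There is a compact Ahlfors regular space $\X\subset\ell^\infty_m$ on which
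\[
\eeach\big(L,\tfrac1{5m}\big)\ge a_N\qquad\text{for all sufficiently large }N.
\]
Its dimension and regularity constants depend only on $m$ and $L$. If $L<4/3$, its dimension can be taken to be $2$.
\item[(ii)] There is a universal $C_0$ such that, on every compact $d$-Ahlfors regular $\X\subset\ell^\infty_m$ and for every $\delta\in(0,1)$,
\[
\eall(C_0\sqrt m,\delta)=\mathcal O\big((\log N/N)^{1/(d+2)}\big).
\]
\end{enumerate}
\end{theorem}

On the two-dimensional spaces in (i), the formula~\eqref{eq:HGK} is $1$-Lipschitz and has error $\mathcal O(N^{-1/4}\sqrt{\log N})$, with a constant independent of $(a_N)$.

\section{Conclusion}\label{s:conc}

The nonlinear stage of~\eqref{eq:HGK} is necessary for the combination of accuracy and regularity proved in~\cite{HGK}. Without it, one loses an explicit power of $N$ on the cube (Theorems~\ref{thm:main} and~\ref{thm:tuning}) and every rate on general Ahlfors regular spaces (Theorem~\ref{thm:norate}). We have not determined whether a chosen design can reduce the term $s_N$ for $1<p<\infty$, nor the sharp rate for noiseless labels.

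\appendix

\section{Additional Technical Background}\label{s:background}

Besides McShane's extension theorem and elementary tail bounds, we use the following results.
\begin{enumerate}
\item[(F1)] \emph{Sudakov minoration, in median form}~\cite[Section 3.1 and Theorem 3.18]{LT}. Let $a_1,\dots,a_k\in\R^N$ have pairwise Euclidean distances at least $\gamma$. If $\PP(\max_j|\langle a_j,\xi\rangle|\le t)\ge1/2$, then $t\ge c\gamma\sqrt{\log k}$ for a universal $c>0$.

\item[(F2)] \emph{Freedman's inequality}~\cite{Freedman}. Suppose that martingale differences are bounded by $b$ in absolute value and that their conditional variances sum to at most $V$. Then their sum exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2V+2bt))$.

\item[(F3)] \emph{Random matching}~\cite[Theorem 1]{FG}. Let $d\ge2$, and let $\zeta_1,\dots,\zeta_k,\zeta_1',\dots,\zeta_k'$ be independent standard Gaussian vectors in $\R^{d-1}$. With the minimum taken over permutations,
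\[
\EE\min_\varpi\sum_{j=1}^k|\zeta_j-\zeta'_{\varpi(j)}|^\tau\lesssim k^{1-1/\alpha}+\sqrt k\log(1+k),
\]
and the first term may be omitted if $\alpha\le2$. The cited theorem bounds the Wasserstein distance from an empirical measure to its law. This two-sample form follows from the triangle inequality and Birkhoff's theorem.

\item[(F4)] \emph{Smoothness of $\ell^p$}~\cite[Section 1.e]{LTz}. For $z\ne0$ and all $y$, one has $\|z+y\|+\|z-y\|\le2\|z\|+C\|y\|^\tau\|z\|^{1-\tau}$. For $\tau=1$ this is the triangle inequality. If $\ell$ is a norm-one functional with $\ell(z)=\|z\|$, then $\|z-y\|\ge\|z\|-\ell(y)$, and hence
\[
\|z+y\|\le\|z\|+\ell(y)+C\|y\|^\tau\|z\|^{1-\tau}.
\]

\item[(F5)] \emph{Lipschitz extension in $\ell^\infty_m$}~\cite[Theorem 2]{Naor}. Every $1$-Lipschitz map from a subset of $\ell^\infty_m$ into a Banach space has a $C\sqrt m$-Lipschitz extension to $\ell^\infty_m$, where $C$ is universal.
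\end{enumerate}

\section{Proofs}\label{s:proofs}

\subsection{Step 1: Fixing the Design}

Fix a linear smoother and a pair $(\varepsilon,L)$. We say that a design $\mathbf x=(x_n)_{n=1}^N$ \emph{serves} $f$ if $\PP(\mathcal G_f\mid\mathbf X=\mathbf x)>3/4$. By Markov's inequality, if $\PP(\mathcal G_f)\ge1-\delta$, then $\mathbf X$ serves $f$ with probability at least $1-4\delta$. Likewise, if $\PP(\bigcap_f\mathcal G_f)\ge1-\delta$, then $\mathbf X$ serves every $f\in\F$ with probability at least $1-4\delta$.

\begin{lem}[Symmetrization]\label{lem:sym}
Fix a design that serves $f$. With probability greater than $1/2$, both $Tf+Z$ and $Tf-Z$ are $L$-Lipschitz. Moreover,
\[
\Lip(Tf)\le L,\qquad\|Tf-f\|_\infty\le\varepsilon,\qquad\sigma|w(x)-w(y)|\le2L\rho(x,y)\quad\text{for all }x,y\in\X.
\]
\end{lem}
\begin{proof}
Since $-\xi$ has the law of $\xi$, the conditions defining $\mathcal G_f$ hold for both $Tf\pm Z$ with probability greater than $1/2$. Taking the half-sum gives the first two inequalities. Taking the half-difference gives $|Z(x)-Z(y)|\le L\rho(x,y)$ on the same event. The third inequality follows because the median of $|\xi_1|$ exceeds $1/2$.
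\end{proof}

\subsection{Step 2: The Noise Obstruction}\label{s:cells}

Let $1/h$ be an integer, and divide the cube into $h^{-d}$ cells $q$ of side $h$. Let $c_q$ be the centre of $q$, and put $c_q^\pm\eqdef c_q\pm\frac h2e_1$. Define the tents $\psi_q(x)\eqdef(h/2-\|x-c_q\|_\infty)_+$ and the quantities
\[
D_qg\eqdef\frac{2g(c_q)-g(c_q^-)-g(c_q^+)}h,\qquad S_qg\eqdef L-\frac{g(c_q^+)-g(c_q^-)}h.
\]
Then $D_q\psi_{q'}=\mathbf 1_{\{q=q'\}}$ and $|D_qg|\le4\|g\|_\infty/h$. If $g$ is $L$-Lipschitz, then
\begin{equation}\label{eq:slack}
|D_qg|\le S_qg.
\end{equation}
Indeed, $hS_qg$ and $hD_qg$ are the sum and the difference of the non-negative numbers $Lh/2-(g(c_q^+)-g(c_q))$ and $Lh/2-(g(c_q)-g(c_q^-))$. Telescoping along each row of cells gives
\begin{equation}\label{eq:telescope}
h^d\sum_qS_qg\le L-\inf_{x'\in[0,1]^{d-1}}\big(g(1,x')-g(0,x')\big).
\end{equation}

Given a design $\mathbf x$, call a cell \emph{light} if its interior contains at most $4Nh^d$ inputs. At least three quarters of the cells are light. The vectors $\psi_q(\mathbf x)\eqdef(\psi_q(x_n))_{n=1}^N$ are mutually orthogonal, and
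\begin{equation}\label{eq:light}
|\psi_q(\mathbf x)|^2\le Nh^{d+2}\qquad\text{for every light cell }q.
\end{equation}

\begin{proposition}[Noise Lower Bound]\label{prop:noise}
Let $L=1+\lambda$ and $0<\varepsilon\le1/64$. If a linear smoother on the cube has $\PP(\mathcal G_f)\ge19/20$ for each $f\in\F$, then
\[
N\varepsilon^{d+2}(\varepsilon+\lambda)^2\gtrsim\log(1/\varepsilon).
\]
\end{proposition}
\begin{proof}
Choose $h\in[16\varepsilon,32\varepsilon]$ by $1/h\eqdef\lfloor1/(16\varepsilon)\rfloor\ge4$. The functions $\ell(x)\eqdef x_1$ and $f_s\eqdef\sum_qs_q\psi_q$, for sign vectors $s$, belong to $\F$. The design fails to serve $\ell$ with probability at most $1/5$. By Markov's inequality, the probability that at least half of the $f_s$ are not served is at most $2/5$. We may therefore fix a design $\mathbf x$ that serves $\ell$ and more than half of the $f_s$.

For each $q$, two of the served sign vectors differ only at $q$. Applying Lemma~\ref{lem:sym} to both and subtracting gives $\|T\psi_q-\psi_q\|_\infty\le\varepsilon$. Put $a_q\eqdef(D_qw_n)_{n=1}^N$. For $q'\ne q$,
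\[
\langle a_q-a_{q'},\psi_q(\mathbf x)\rangle=D_qT\psi_q-D_{q'}T\psi_q\ge1-8\varepsilon/h\ge1/2.
\]
By~\eqref{eq:light}, the vectors $a_q$ of light cells have pairwise distances at least $\frac12(Nh^{d+2})^{-1/2}$.

By Lemma~\ref{lem:sym} and~\eqref{eq:telescope}, the numbers $S_qT\ell$ are non-negative and have average at most $\lambda+2\varepsilon$. Hence the set $I$ of light cells with $S_qT\ell\le8(\lambda+\varepsilon)$ contains at least $h^{-d}/2$ cells. With probability greater than $1/2$, both $T\ell\pm Z$ are $L$-Lipschitz. On that event,~\eqref{eq:slack} gives, for all $q\in I$,
\[
\sigma|\langle a_q,\xi\rangle|=|D_qZ|\le\tfrac12S_q(T\ell+Z)+\tfrac12S_q(T\ell-Z)=S_qT\ell\le8(\lambda+\varepsilon).
\]
Now (F1) yields $\lambda+\varepsilon\gtrsim\big(\log(h^{-d}/2)/(Nh^{d+2})\big)^{1/2}$, as required.
\end{proof}

\subsection{Step 3: The Geometric Obstruction}

In this step $d\ge2$, and $\sigma=0$ is allowed. Let $v\eqdef e_1$ if $p\le2$, and $v\eqdef d^{-1/p}(1,\dots,1)$ if $p>2$. Then $v\in[0,1]^d$ and $\|v\|=1$. The functional $\ell(z)\eqdef\langle z,v\rangle/|v|^2$ has norm one, and $\ell(v)=1$. Let $z^\perp$ be the component of $z$ orthogonal to $v$. We claim that the \emph{excess} of a step $z\ne0$ satisfies
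\begin{equation}\label{eq:excess}
\ex(z)\eqdef\|z\|-\ell(z)\ge c\,|z^\perp|^\tau|z|^{1-\tau}.
\end{equation}
The excess vanishes only on the ray through $v$. By homogeneity and compactness, it thus suffices to check that $\|v+y\|-1\gtrsim|y|^\tau$ for small $y\perp v$. For $p\le2$, this follows from $\|v+y\|^p=1+\|y\|^p$. For $2<p<\infty$, it follows from a second-order Taylor expansion of $\|v+y\|^p$, whose linear term vanishes because $\sum_ky_k=0$. For $p=\infty$, the same identity gives $\|v+y\|-1=\max_ky_k\gtrsim|y|$.

\begin{lem}[Regular Linear Smoothers Force Straight Paths]\label{lem:path}
Let $L=1+\lambda$ and $\varepsilon+\lambda\le2^{-11}$. Set
\[
\beta\eqdef16(\varepsilon+\lambda),\qquad 1/r\eqdef\lfloor1/(16\varepsilon)\rfloor,\qquad h\eqdef8r.
\]
If a design serves every $f\in\F$, then there is a polygonal path from $0$ to $v$, whose interior vertices are distinct inputs and whose steps $z_1,\dots,z_k$ satisfy
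\[
k\ge\frac1{2h},\qquad\sum_j\|z_j\|\le\frac32,\qquad\sum_j\ex(z_j)\le\frac\beta2.
\]
\end{lem}
\begin{proof}
Consider the complete graph on $V\eqdef\{0,v,x_1,\dots,x_N\}$. Call a step $z$ \emph{short} if $\|z\|\le h$, and \emph{long} otherwise. A short step costs $\|z\|$, and a long step costs $(1+\beta)\|z\|$. Let $F(y)$ be the least cost of a path from $0$ to $y\in V$. Extend $F$ to a $(1+\beta)$-Lipschitz function on the cube. Since $F(0)=0$, we have $F/(1+\beta)\in\F$, so $\|TF-F\|_\infty\le2\varepsilon$ by Lemma~\ref{lem:sym}.

The sawtooth $W(x)\eqdef\operatorname{dist}(\ell(x),2r\Z)$ belongs to $\F$ and takes values in $[0,r]$. On $V$, both $F\pm\beta W$ are $(1+9\beta/8)$-Lipschitz. Indeed, across a short step $z$ they change by at most $\|z\|+\beta\|z\|$. Across a long step they change by at most $(1+\beta)\|z\|+\beta r$, and $r<\|z\|/8$. Extend each of these two functions from $V$ with the same constant. The extensions vanish at $0$, and $T$ sees only values on $V$, so Lemma~\ref{lem:sym} gives
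\[
\Lip(TF\pm\beta TW)\le L(1+9\beta/8).
\]

Apply this between consecutive points $y_j\eqdef jrv$, for $0\le j\le1/r$, choosing the worse sign each time:
\[
TF(y_j)-TF(y_{j-1})+\beta|TW(y_j)-TW(y_{j-1})|\le L(1+9\beta/8)\,r.
\]
The values $W(y_j)$ alternate between $0$ and $r$, so the absolute value is at least $r-2\varepsilon\ge7r/8$. Summing over $j$ yields
\[
F(v)\le(1+\lambda)(1+9\beta/8)+4\varepsilon-7\beta/8\le1+\beta/4+4(\lambda+\varepsilon)=1+\beta/2.
\]

A cheapest simple path from $0$ to $v$ therefore satisfies
\[
\sum_j\|z_j\|+\beta\sum_{z_j\text{ long}}\|z_j\|\le1+\beta/2.
\]
Since $\sum_j\ell(z_j)=1$, its length lies in $[1,3/2]$ and its total excess is at most $\beta/2$. Its long steps have total length at most $1/2$. Its short steps thus have total length at least $1/2$, so there are at least $1/(2h)$ of them.
\end{proof}

\begin{proposition}[Geometric Lower Bound]\label{prop:geom}
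Let $L=1+\lambda$ and $\varepsilon+\lambda\le2^{-11}$. If a linear smoother on the cube has $\PP(\bigcap_f\mathcal G_f)\ge19/20$, then $N\varepsilon^d(\varepsilon+\lambda)^\alpha\gtrsim1$.
\end{proposition}
\begin{proof}
With $\beta$ and $h$ as in Lemma~\ref{lem:path}, define
\[
\omega(z)\eqdef\frac{\|z\|+\ex(z)/\beta}h,\qquad\mathcal I\eqdef\int_{\R^d}e^{-\omega(z)}\,dz.
\]
The weighted arithmetic--geometric mean inequality gives $|z|+|z^\perp|^\tau|z|^{1-\tau}/\beta\ge\beta^{-1/\tau}|z^\perp|$. By~\eqref{eq:excess}, we obtain $h\,\omega(z)\gtrsim|\ell(z)|+\beta^{-1/\tau}|z^\perp|$. Integrating separately along $v$ and $v^\perp$ gives $\mathcal I\lesssim h^d\beta^\alpha$.

The path in Lemma~\ref{lem:path} exists with probability at least $4/5$. It has $\sum_j\omega(z_j)\le2/h$. Since $h\le256\varepsilon\le1/8$, it has at least $k\eqdef\lceil1/(4h)\rceil$ interior vertices. Its first $k$ steps give distinct indices $n_1,\dots,n_k$ such that
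\[
\sum_{j=1}^k\omega(X_{n_j}-X_{n_{j-1}})\le8k,\qquad\text{where }X_{n_0}\eqdef0.
\]
For fixed distinct indices, this event has probability at most $e^{8k}\mathcal I^k$, by the exponential Markov inequality and successive integration over $X_{n_k},\dots,X_{n_1}$. A union bound gives $4/5\le(e^8N\mathcal I)^k$. Hence $N\mathcal I\gtrsim1$.
\end{proof}

\subsection{Step 4: Matching the Lower Bounds}

Let $\hat g\eqdef\frac1N\sum_nP_h(\cdot,X_n)Y_n=Tf+Z$ be the smoother~\eqref{eq:heat} before shrinkage. Throughout this step, $N$ is large and
\begin{equation}\label{eq:eta}
\eta\eqdef\Big(\frac{\log N}{Nh^{d+2}}\Big)^{1/2}\le1,\qquad h\le(\log N)^{-1/2}.
\end{equation}
For integrable $\chi$, we have $\int_{[0,1]^d}\sum_{z\in\pi^{-1}(y)}\chi(z)\,dy=\int_{\R^d}\chi$. Also, $\pi^{-1}(y)$ is a union of at most $2^d$ translates of $2\Z^d$. Therefore, for $j\in\{0,1,2\}$,
\begin{equation}\label{eq:kernel}
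\sum_{z\in\pi^{-1}(y)}|\nabla^j\varphi_h(z-x)|\lesssim h^{-d-j},\qquad\int_{[0,1]^d}|\nabla_x^jP_h(x,y)|\,dy\lesssim h^{-j}.
\end{equation}

The next lemma is the source of the exponent $\alpha$. A directional derivative of $T$ moves mass a distance of order $h$ along the given direction. Only the $d-1$ transversal coordinates need to be matched, and a mismatch costs its $\tau$-th power.

\begin{lem}[Transversal Matching]\label{lem:match}
Let $d\ge2$. For every $x\in[0,1]^d$ and every $v$ with $\|v\|=1$,
\[
\EE\sup_{f\in\F}\partial_vTf(x)\le1+C\eta+C(Nh^d)^{-1/\alpha}.
\]
\end{lem}
\begin{proof}
Let $u\eqdef v/|v|$ and $\chi(z)\eqdef h^{-2}\langle z-x,v\rangle\varphi_h(z-x)$, so that $\partial_vP_h(x,y)=\sum_{z\in\pi^{-1}(y)}\chi(z)$. The positive and negative parts of $\chi$ both have mass $\mu\eqdef|v|/(h\sqrt{2\pi})$. After normalization, they are the densities of
\begin{equation}\label{eq:laws}
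x+h(tu+\zeta)\qquad\text{and}\qquad x+h(-t'u+\zeta').
\end{equation}
Here $t,t'$ have density $te^{-t^2/2}$ on $(0,\infty)$, the vectors $\zeta,\zeta'$ are standard Gaussian in $u^\perp$, and all four are independent. Note that $\EE t=\sqrt{\pi/2}$, and that $\EE t^{1-\tau}<\infty$ because $\tau\le2$.

By~\eqref{eq:kernel}, there is $B\asymp h^{-d-1}$ with $\sum_{z\in\pi^{-1}(y)}|\chi(z)|\le B$ for all $y$. Independently for each $n$, lift $X_n$ to the point $z\in\pi^{-1}(X_n)$ with probability $|\chi(z)|/B$, and discard it with the remaining probability. Give each lifted point the sign of $\chi$. The numbers $n_+$ and $n_-$ of positive and negative points have common mean $\nu\eqdef N\mu/B\asymp Nh^d$, and $\EE|n_+-n_-|\le\sqrt{2\nu}$. Given $(n_+,n_-)$, the lifted points are independent, with the laws~\eqref{eq:laws}. For every $f$,
\[
\partial_vTf(x)=\frac\mu\nu\,\EE\Big[\sum_{z\text{ positive}}f(\pi z)-\sum_{z\text{ negative}}f(\pi z)\;\Big|\;\mathbf X\Big].
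\]

Let $k\eqdef\min\{n_+,n_-\}$. Pair the first $k$ points of each sign by the permutation $\varpi$ that is optimal in (F3) for their transversal coordinates. Each $f\circ\pi$ is $1$-Lipschitz and bounded by $\diam\X$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\EE\sup_{f\in\F}\partial_vTf(x)\le\frac{C\mu}{\sqrt\nu}+\frac{\mu h}\nu\,\EE\sum_{j=1}^k\big\|(t_j+t'_{\varpi(j)})u+\zeta_j-\zeta'_{\varpi(j)}\big\|.
\end{equation}
The first term is at most $C\eta$. Let $\ell$ be a norming functional of $u$. By (F4), the sum in~\eqref{eq:jensen} is at most
\[
\|u\|\sum_{j\le k}(t_j+t_j')+\ell\Big(\sum_{j\le k}(\zeta_j-\zeta_j')\Big)+C\sum_{j\le k}t_j^{1-\tau}|\zeta_j-\zeta'_{\varpi(j)}|^\tau.
\]
The first part has mean at most $\nu\sqrt{2\pi}\,\|u\|$, so it contributes at most $|v|\,\|u\|=1$ to~\eqref{eq:jensen}. The second part has mean zero. In the third part, given $(n_+,n_-)$, the $t_j$ are independent of the transversal coordinates and hence of $\varpi$. By (F3), concavity and $k\le n_+$, its mean is $\mathcal O(\nu^{1-1/\alpha}+\sqrt\nu\log N)$. It thus contributes $\mathcal O(\nu^{-1/\alpha}+\nu^{-1/2}\log N)$. Finally, $\nu^{-1/2}\log N\asymp h\eta\sqrt{\log N}\le\eta$.
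\end{proof}

\begin{proposition}[Accuracy and Regularity of the Heat-Kernel Smoother]\label{prop:upper}
Assume~\eqref{eq:eta}. For each $f\in\F$, with probability at least $1-1/N$,
\[
\|\hat g-f\|_\infty\le Ch\qquad\text{and}\qquad\Lip(\hat g)\le1+C\eta.
\]
If $d\ge2$, the same holds simultaneously for all $f\in\F$ after $C(Nh^d)^{-1/\alpha}$ is added to the second bound.
\end{proposition}
\begin{proof}
We begin with a concentration estimate. Let $j\in\{0,1\}$, and let $\phi\ge0$ satisfy $\|\phi\|_\infty\lesssim h^{-d-j}$ and $\int\phi\lesssim h^{-j}$. Suppose that $\Psi=\Psi(\mathbf X)$ changes by at most $(\phi(X_n)+\phi(X_n'))/N$ when $X_n$ is replaced by $X_n'$. The $n$-th Doob martingale difference of $\Psi$ is then at most $(\phi(X_n)+\int\phi)/N$ in absolute value. So (F2) applies with
\[
V\lesssim\frac{h^{-d-2j}}N=\frac{h^{2-2j}\eta^2}{\log N},\qquad b\lesssim\frac{h^{-d-j}}N=\frac{h^{2-j}\eta^2}{\log N}.
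\]
Since $h\eta\le1$, for every $A>0$ there is $C_A$ such that
\begin{equation}\label{eq:conc}
\PP\big(|\Psi-\EE\Psi|>C_Ah^{1-j}\eta\big)\le N^{-A}.
\end{equation}

Fix $x$ and $v$ with $\|v\|=1$, and let $\mathcal H$ be either $\{f\}$ or $\F$. By~\eqref{eq:kernel} and~\eqref{eq:conc}, the following hold with probability $1-\mathcal O(N^{-A})$:
\begin{gather}
\Big|\frac1N\sum_nP_h(x,X_n)-1\Big|\le Ch,\qquad\frac1N\sum_nP_h(x,X_n)\|X_n-x\|\le Ch,\label{eq:u1}\\
\sup_{g\in\mathcal H}\partial_vTg(x)\le\EE\sup_{g\in\mathcal H}\partial_vTg(x)+C\eta,\label{eq:u2}\\
|Z(x)|\le Ch,\qquad|\partial_vZ(x)|\le C\eta.\label{eq:u3}
\end{gather}
In~\eqref{eq:u1}, the two averages have means $1$ and $\int\varphi_h(z-x)\|\pi z-\pi x\|\,dz\lesssim h$. For~\eqref{eq:u3}, first apply~\eqref{eq:conc} to obtain $\frac1N\sum_n|\partial_v^jP_h(x,X_n)|\lesssim h^{-j}$. Given such a design, $\partial_v^jZ(x)$ is a centred Gaussian variable with variance $\mathcal O(h^{2-2j}\eta^2/\log N)$, and~\eqref{eq:u3} follows from its tail bound.

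On the event $\max_n|\xi_n|\le N$, all the quantities above are $CN^2$-Lipschitz in $(x,v)$, because $h^{-d-2}\le N$. Take $A$ large and a union bound over an $N^{-3}$-net. Since $h,\eta\ge1/N$, the bounds~\eqref{eq:u1}--\eqref{eq:u3} then hold for all $(x,v)$, with larger constants, with probability at least $1-1/N$.

As $P_h\ge0$, the bounds~\eqref{eq:u1} and~\eqref{eq:u3} give $\|\hat g-f\|_\infty\le Ch$ for every $f\in\F$. If $\mathcal H=\{f\}$, the expectation in~\eqref{eq:u2} equals $\partial_v(\varphi_h*(f\circ\pi))(x)\le1$. If $\mathcal H=\F$, it is bounded by Lemma~\ref{lem:match}. Together with~\eqref{eq:u3}, this gives the Lipschitz bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} Take $h=C_1r_N(\lambda)$ in (i) and $h=C_1(r_N(\lambda)+s_N(\lambda))$ in (ii). At the bandwidth $r_N(\lambda)$, the quantity $\eta$ equals $r_N(\lambda)$ or $\lambda$, according to which term attains the minimum. Hence $\eta\le(h+\lambda)/C_1$ for our $h$. In the same way, $(Nh^d)^{-1/\alpha}\le C_1^{-d/\alpha}(h+\lambda)$ in (ii). For $C_1$ and $N$ large,~\eqref{eq:eta} holds, and Proposition~\ref{prop:upper} gives $\Lip(\hat g)\le1+\lambda+h$ on its good event. There, $\hat f=\hat g/(1+h)$ is $(1+\lambda)$-Lipschitz and has error $\mathcal O(h)$.

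\emph{Lower bounds.} Let $\varepsilon$ be achieved by a linear smoother. We may assume that $\varepsilon\le N^{-1/(2d+8)}$, since otherwise $\varepsilon$ already exceeds both rates for large $N$. Proposition~\ref{prop:noise} gives $N\varepsilon^{d+2}\max\{\varepsilon,\lambda\}^2\gtrsim\log N$, that is, $\varepsilon\gtrsim r_N(\lambda)$. In (ii), if $\lambda\le2^{-12}$, Proposition~\ref{prop:geom} also gives $N\varepsilon^d\max\{\varepsilon,\lambda\}^\alpha\gtrsim1$, that is, $\varepsilon\gtrsim s_N(\lambda)$. If $\lambda>2^{-12}$, then $s_N(\lambda)\lesssim N^{-1/d}\le r_N(\lambda)$, and nothing more is needed.
\end{proof}

\subsection{Proof of the Lower Bound for Tuned Smoothers}

The following lemma says that no matrix can both reproduce a random signal and suppress noise of the same shape, except with exponentially small probability.

\begin{lem}[Reproduce or Suppress]\label{lem:dich}
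Let $\theta\eqdef e^{-5}/4$ and $\mathbf M\in\R^{n\times n}$. Let $u$ be uniform on $[-1,1]^n$, and let $g$ be standard Gaussian in $\R^n$. At least one of the following holds:
\[
\text{\rm(a)}\ \ \sup_{b\in\R^n}\PP\big(\|\mathbf Mu-u+b\|_1\le\theta n\big)\le e^{-2n};\qquad
\text{\rm(b)}\ \ \sup_{b'\in\R^n}\PP\big(\|\mathbf Mg+b'\|_1\le\theta n\big)\le e^{-2n}.
\]
\end{lem}
\begin{proof}
Fix $b$ and $b'$. Write the product of the two probabilities as an integral over $(u,g)$, and substitute $g=u+y$. For fixed $y$, the two inequalities imply $\|u+\mathbf My+b'-b\|_1\le2\theta n$. This confines $u$ to a set of volume $(4\theta n)^n/n!\le(4e\theta)^n=e^{-4n}$. The product is therefore at most
\[
e^{-4n}\,2^{-n}\int_{\R^n}\sup_{u\in[-1,1]^n}\frac{e^{-|u+y|^2/2}}{(2\pi)^{n/2}}\,dy
=e^{-4n}\,2^{-n}\Big(1+\frac2{\sqrt{2\pi}}\Big)^n\le e^{-4n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuning}]
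Let $K\eqdef\lceil\log(2J^2)\rceil$ and $L\eqdef1+\varepsilon$. We construct a random target $f$, independent of the design and the noise, such that $\PP(\mathcal G_f)\le2e^{-K}$ for every fixed design and every linear smoother. A union bound over the $J$ smoothers and Fubini's theorem then finish the proof.

\emph{The random target.} Since $\log J\le N^{1/d}$, we have $K\varepsilon\le\theta/4$ if $c$ is small. Put $A\eqdef\lfloor\theta/(4K\varepsilon)\rfloor$ and $h\eqdef1/(AK)$, so that $4\varepsilon/\theta\le h\le8\varepsilon/\theta$. Use the cells of Section~\ref{s:cells}, and group them into $A$ slabs of thickness $Kh$ orthogonal to $e_1$. Draw $4K$ slabs independently and uniformly, and write their union as $U\times[0,1]^{d-1}$. With independent $u_q$ uniform on $[-1,1]$, let
\[
f(x)\eqdef\int_0^{x_1}\mathbf 1_{\{t\notin U\}}\,dt+\sum_{q\subset U\times[0,1]^{d-1}}u_q\psi_q(x).
\]
This function is continuous and is $1$-Lipschitz on each cell. It vanishes at $0$, so $f\in\F$. On the drawn slabs, $D_qf=u_q$.

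\emph{Two types of slab.} Fix a design and a smoother. Call a slab \emph{light} if at least half of its cells are light. At least $A/2$ slabs are light. For such a slab, let $I$ be its set of light cells, put $n\eqdef|I|\ge K/2$, and let $\mathbf M\eqdef(D_qT\psi_{q'})_{q,q'\in I}$. By Lemma~\ref{lem:dich}, either at least $A/4$ light slabs satisfy (a), or at least $A/4$ satisfy (b).

\emph{Case (a).} The probability that no slab of type (a) is drawn is at most $(3/4)^{4K}\le e^{-K}$. Otherwise, consider the first such slab drawn. Condition on the draws, on the noise, and on the coefficients outside its set $I$. Then $(D_q\hat f)_{q\in I}=\mathbf Mu+b$ with $b$ fixed. On $\mathcal G_f$, we have $|D_q\hat f-u_q|\le4\varepsilon/h\le\theta$ for all $q\in I$. By (a), this has conditional probability at most $e^{-2n}\le e^{-K}$. Thus $\PP(\mathcal G_f)\le2e^{-K}$.

\emph{Case (b).} Condition on $f$. Along each row, $f$ increases by at least $1-4K^2h$. On $\mathcal G_f$, by~\eqref{eq:slack} and~\eqref{eq:telescope}, the average of $|D_q\hat f|$ over all cells is at most $\kappa\eqdef3\varepsilon+4K^2h$. At most $A/8$ slabs then have average above $8\kappa$. So, on $\mathcal G_f$, at least half of the slabs of type (b) satisfy
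\begin{equation}\label{eq:quiet}
\sum_{q\in I}|D_q\hat f|\le16\kappa n.
\end{equation}
Fix a slab of type (b), and put $\gamma\eqdef\sigma(Nh^{d+2})^{-1/2}$. By orthogonality and~\eqref{eq:light}, the vector $\sigma\xi$ has the law of $\gamma\sum_{q\in I}g_q\psi_q(\mathbf x)+\xi'$, where $g$ is standard Gaussian and $\xi'$ is an independent Gaussian vector. Given $\xi'$, we have $(D_q\hat f)_{q\in I}=\gamma(\mathbf Mg+b')$ with $b'$ fixed. Since $\kappa/\gamma\lesssim(NK^4\varepsilon^{d+4})^{1/2}$, we have $16\kappa\le\theta\gamma$ if $c$ is small. By (b), the event~\eqref{eq:quiet} then has probability at most $e^{-K}$. Markov's inequality, applied to the proportion of type (b) slabs that satisfy~\eqref{eq:quiet}, gives $\PP(\mathcal G_f)\le2e^{-K}$.
\end{proof}

\subsection{Proof of the Threshold on Ahlfors Regular Spaces}

In this subsection, $\|\cdot\|$ is the norm of $\ell^\infty_m$. For a subspace $E$, let $\Lambda(E)$ be the least norm of a linear projection onto $E$. We use two classical examples.

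First, let $E=\{z\in\R^3:z_1+z_2+z_3=0\}$. A projection onto $E$ has the form $z\mapsto z-(z_1+z_2+z_3)a$ with $a_1+a_2+a_3=1$. Its norm is $\max_i(|1-a_i|+2|a_i|)\ge1+\max_i|a_i|$, so $\Lambda(E)\ge4/3$.

Second, let $n$ be the power of two with $m/2<n\le m$, and let $H$ be the $n\times n$ Sylvester--Hadamard matrix divided by $\sqrt n$. It is an involution with trace zero, so $E\eqdef\ker(H-\mathrm{Id})$ has dimension $n/2$. Any projection $Q$ onto $E$ satisfies
\[
n/2=\operatorname{tr}Q=\operatorname{tr}(HQ)\le n^{-1/2}\sum_{i,j}|Q_{ij}|\le\sqrt n\,\|Q\|,
\]
so $\Lambda(E)\ge\sqrt{m/8}$.

Both bounds persist when $E$ is placed in $\ell^\infty_m$ by adding zero coordinates. Given $L$ as in Theorem~\ref{thm:norate}(i), we may thus fix $E\subset\ell^\infty_m$, of dimension $d$, and $\vartheta\in(0,1)$ such that
\[
L'\eqdef(1+\vartheta)L+\vartheta<\Lambda(E).
\]
Choose a basis $b_1,\dots,b_m$ of $\R^m$ whose first $d$ vectors span $E$. All product sets below, and the lattice $\Z^m$, are written in this basis. Let $\Pi$ be the projection onto $E$ along $b_{d+1},\dots,b_m$. Until the end of the proof of part (i), constants depend only on $m,L,\sigma$.

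\begin{lem}[A Thin Stack Cannot Be Flattened]\label{lem:stack}
There is an integer $R\ge1$ with the following property. For every integer $M\ge R$, every $L'$-Lipschitz map $F$ from $\Gamma\eqdef\{0,\dots,M\}^d\times\{0,\dots,R\}^{m-d}$ into $E$ satisfies $\max_{z\in\Gamma}\|F(z)-z\|>M/R$.
\end{lem}
\begin{proof}
Suppose that, for every $R$, there is a counterexample $F_R$ on a box $\Gamma_R$ with $M_R\ge R$. Extend $F_R$ coordinate by coordinate to a $C$-Lipschitz map $\R^m\to E$. For $y\in\Z^m$, put
\[
Q_R(y)\eqdef\frac1{|\Gamma_R|}\sum_{z\in\Gamma_R}\big(F_R(z+y)-F_R(z)\big)\in E.
\]
For fixed $y$, the summands are bounded, and the proportion of $z\in\Gamma_R$ with $z+y\notin\Gamma_R$ tends to zero as $R\to\infty$. Hence
\[
\limsup_R\|Q_R(y)\|\le L'\|y\|\qquad\text{and}\qquad Q_R(y+y')-Q_R(y)-Q_R(y')\to0.
\]
For $i\le d$, telescoping along $b_i$ gives $\|Q_R(b_i)-b_i\|\le(2M_R/R+C)/(M_R+1)\to0$. Along a subsequence, $Q_R$ therefore converges pointwise to the restriction of a linear map $Q:\R^m\to E$ that fixes $E$. The bound $\|Qy\|\le L'\|y\|$ extends from $\Z^m$ to $\R^m$ by homogeneity and density. This contradicts $L'<\Lambda(E)$.
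\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norate}(i)]
\emph{The space.} Choose $A\ge1$ such that $r/A\le\|x\|\le Ar$ for all $r>0$ and $x\in[r,2r]^d\times[0,r]^{m-d}$. For $k\ge1$, let $\varrho_k\eqdef(2A^2e^{1/\vartheta})^{-k}$ and $t_k\eqdef\varrho_k/M_k$. The integers $R\le M_1\le M_2\le\cdots$ are chosen at the end. Define
\[
\Sigma_k\eqdef[\varrho_k,2\varrho_k]^d\times\{0,t_k,\dots,Rt_k\}^{m-d},\qquad
\X\eqdef\big([0,1]^d\times\{0\}\big)\cup\bigcup_{k\ge1}\Sigma_k.
\]
Thus $\X$ is a base cube in $E$ carrying thin stacks of parallel sheets. The stacks shrink to the origin, so $\X$ is compact. Let $\mathfrak m$ be normalized $d$-dimensional Lebesgue measure on this union of sheets.

The map $\Pi$ is at most $(R+1)^{m-d}$-to-one on $\X$, so $\mathfrak m(B(x,r))\lesssim r^d$. The reverse inequality is clear for $x$ in the base cube. Let $x\in\Sigma_k$. If $r\le2A\varrho_k$, the sheet through $x$ already gives mass $\gtrsim r^d$. Otherwise $B(x,r)\supset B(0,r/2)$, and the base cube does. So $\X$ is $d$-Ahlfors regular, with constants independent of $(M_k)$.

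\emph{The test functions.} Fix $k$, and define on $\R^m$
\[
\Phi(x)\eqdef\chi(\|x\|)\,x,\qquad\chi(r)\eqdef\Big(1-\vartheta\log_+\frac r{A\varrho_k}\Big)_+.
\]
For $0<r\le r'$, we have $r|\chi(r')-\chi(r)|\le\vartheta r\log(r'/r)\le\vartheta(r'-r)$. Hence $\Phi$ is $(1+\vartheta)$-Lipschitz. It is the identity on $\Sigma_k$, vanishes on $\Sigma_1,\dots,\Sigma_{k-1}$, and maps $E$ into $E$. Since $t_j\le t_k$ for $j\ge k$,
\begin{equation}\label{eq:flat}
\|\Phi(x)-\Pi\Phi(x)\|\le Ct_k\qquad\text{for all }x\in\X.
\end{equation}
The $m$ standard coordinates of $\Phi/(1+\vartheta)$ belong to $\F$.

\emph{The flattening map.} Suppose that a linear smoother has $\PP(\mathcal G_f)\ge1-\frac1{5m}$ for each $f\in\F$. Then some design serves all $m$ test functions. By Lemma~\ref{lem:sym}, the map $G\eqdef\sum_nw_n\Phi(x_n)$ is $(1+\vartheta)L$-Lipschitz from $\X$ to $\ell^\infty_m$, and it lies within $2\varepsilon$ of $\Phi$. Put $F\eqdef\Pi G$. By~\eqref{eq:flat}, the Cauchy--Schwarz inequality and the last bound in Lemma~\ref{lem:sym},
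\[
\|(G-F)(x)-(G-F)(y)\|\le Ct_k\sqrt N\,|w(x)-w(y)|\le C_2t_k\sqrt N\,\|x-y\|.
\]
If $C_2t_k\sqrt N\le\vartheta$, then $F:\X\to E$ is $L'$-Lipschitz. On $\Sigma_k$, it satisfies $\|F(x)-x\|\le C(\varepsilon+t_k)$.

Let $x_0\eqdef\varrho_k(b_1+\dots+b_d)\in E$, and apply Lemma~\ref{lem:stack} with $M=M_k$ to the map $z\mapsto(F(x_0+t_kz)-x_0)/t_k$. We obtain $C(\varepsilon+t_k)>\varrho_k/R$. If $M_1$ is a sufficiently large constant, this shows that, for a constant $c_1>0$ independent of $(M_k)$,
\begin{equation}\label{eq:stage}
\eeach\big(L,\tfrac1{5m}\big)\ge c_1\varrho_k\qquad\text{whenever }C_2t_k\sqrt N\le\vartheta.
\end{equation}

\emph{The scales.} Choose $N_1<N_2<\cdots$ such that $a_N\le c_1\varrho_k$ for all $N\ge N_k$. Then choose $M_k$ so large that $C_2t_k\sqrt{N_{k+1}}\le\vartheta$. For $N_k\le N<N_{k+1}$, the bound~\eqref{eq:stage} gives $\eeach(L,\frac1{5m})\ge a_N$.
\end{proof}

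\begin{proof}[Proof of Theorem~\ref{thm:norate}(ii)]
Suppose that $\mathfrak m(B(x,r))\ge ar^d$, and let $h\eqdef C_1(\log N/N)^{1/(d+2)}$. Let $\mathcal N$ be a maximal $h$-separated subset of $\X$. Then $|\mathcal N|=\mathcal O(h^{-d})$, which is at most $N$ for large $N$. For $z\in\mathcal N$, let $V(z)$ be the mean of the labels whose inputs lie in $B(z,h)$, or $0$ if there are none.

By the Chernoff and Gaussian tail bounds, outside an event of probability
\[
N\big(e^{-aNh^d/8}+2e^{-aNh^{d+2}/(4\sigma^2)}\big),
\]
each of these balls contains at least $aNh^d/2$ inputs, and the mean noise in each is at most $h$ in absolute value. The displayed probability tends to zero if $C_1$ is large. On the good event, for every $f\in\F$, we have $|V-f|\le2h$ on $\mathcal N$. In particular, $V$ is $5$-Lipschitz on $\mathcal N$.

Fix $z_0\in\mathcal N$, and let $\Lip_0(\mathcal N)$ be the space of functions on $\mathcal N$ that vanish at $z_0$, normed by $\Lip$. The evaluation map $\mathcal N\to\Lip_0(\mathcal N)^*$ is $1$-Lipschitz. By (F5), it has a $C\sqrt m$-Lipschitz extension $\mathcal E$ to $\X$. The estimator
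\[
\hat f(x)\eqdef V(z_0)+\langle\mathcal E(x),V-V(z_0)\rangle
\]
is a linear smoother that agrees with $V$ on $\mathcal N$. On the good event, it is $5C\sqrt m$-Lipschitz, and $\|\hat f-f\|_\infty\le(3+5C\sqrt m)h$.
\end{proof}

\end{document}
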